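# Personalized Coupled Decomposition without Individual Uniqueness: An Exact Criterion and a Polynomial-Time Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A personalized coupled decomposition represents each of several datasets as a multilinear measurement of a common component plus a distinct low-rank term. The available guarantees for this model start from a dataset whose own tensor decomposition is unique. We ask when the coupling identifies the components by itself. We answer this for matrix datasets $Y_k=P_kCQ_k^\top+D_k$, whose factorizations have no uniqueness of their own. For generic operators and components, with arbitrary sizes and positive ranks, the answer is the sign of one integer $\Phi$. The decomposition is unique if $\Phi<0$, has finitely many but at least two complex solutions if $\Phi=0$, and varies in a family of dimension $\Phi$ if $\Phi>0$. The middle case can occur even with more measurements than unknowns. The proof yields a randomized polynomial-time test for global uniqueness. We also give closed forms in two broad regimes, and transfer the criterion to order-3 tensors.

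## I. Introduction

Data fusion often requires separating what several datasets share from what belongs to only one of them. Borsoi, Usevich, Brie and Adali [1] formalized this task through the model

$$\mathcal Y_k=\mathcal C\times_1P_{k,1}\times_2P_{k,2}\times_3P_{k,3}+\mathcal D_k,\qquad k=1,\dots,K. \tag{1}$$

The operators $P_{k,j}$ are known. The common tensor $\mathcal C$ and the distinct tensors $\mathcal D_k$ have canonical polyadic (CP) ranks at most $R$ and $L_k$. The recovery theorems of [1] require one dataset to satisfy Kruskal's condition. They also require each mode to be seen at full resolution by a dataset whose factor in that mode is unique. Earlier results [2], [3] treat the particular operators of spectral image fusion.

**The role of individual uniqueness:** In these arguments the factors are first identified inside single datasets, and the coupling then matches them. When can the coupling identify the components if no dataset determines any factor?

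The basic instance of this question is (1) with a trivial third mode, since a matrix factorization of rank at least two determines neither factor. The same instance governs CP tensors with one long mode and sufficiently large ranks (Corollary 3). Nondefectivity results for joins of secant varieties [4] do not apply here, because the factors always have continuous ambiguities. Counting degrees of freedom is also unreliable. Example 2 has 27 measurements, 24 unknowns and exactly two solutions.

**Related uniqueness results:** JIVE [5] and personalized PCA [6] share a subspace between matrices and impose orthogonality between shared and individual parts. Horwitz, Kahana and Hoshen [7] give an algorithm for the matrix model with identity operators and an unconstrained common part.

With identity operators, the matrix model is a Schubert problem, and its linearization is a space of homomorphisms between quiver representations. Schofield [8] computed the generic dimension of such spaces (see also [9]). This settles *local* uniqueness, and our Lemma 3 is his formula in the present notation.

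When equations and unknowns balance exactly, Derksen, Schofield and Weyman [10] count subrepresentations by means of determinants. Their result yields our factorization criterion for balanced Schubert problems. Belkale [11] studies generic homomorphisms along the zero set of such a determinant, an idea we reuse. For overdetermined quiver problems, Fei [12] obtains a sufficient condition for uniqueness by counting pairs of solutions, as we do in Step 2 below. We are not aware of a matching necessary condition, or of an exact criterion for measurements compressed on both sides.

**Contribution:** This paper provides:

1) A necessary and sufficient condition for generic global uniqueness of the matrix model. The datasets may all have different sizes and ranks, and none needs full resolution in either mode.

2) An equivalent algebraic condition, which can be tested in randomized polynomial time.

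3) Closed forms for square matrices of arbitrary sizes and ranks, and for small rectangular measurements of a low-rank matrix.

4) Recovery conditions for (1), exact in a range where each dataset alone is a generic tensor of its format.

The main new step shows that certain failures of local uniqueness along a hypersurface force a second solution for generic data. Section II fixes notation and Section III states the model. Section IV proves the criterion, Section V evaluates it, and Section VI gives the test.

## II. Background

### A. Definitions and notation

Data take values in $\mathbb F=\mathbb R$ or $\mathbb C$. Varieties are complex, transposition does not conjugate, and $x_+=\max(x,0)$. A property is *generic* if it holds on a dense Zariski open set. In an affine parameter space, it then holds with probability one under every absolutely continuous real or complex distribution.

We use two standard facts about a morphism $\pi$ from an irreducible variety $\mathcal X$ to an affine space [13, Ex. II.3.22 and Sec. III.10].

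- **F1:** The fiber through a generic point has pure dimension equal to the generic nullity of $d\pi$. Any prescribed dense open subset of $\mathcal X$ is dense in that fiber.
- **F2:** If $\mathcal X$ is smooth, then $\pi$ is a submersion at every point above some dense open subset of the target.

### B. Rank profiles of subspaces

Fix $m$ and nonnegative integers $a_0,\dots,a_K$, and let $\mathcal U=\prod_k\mathbb C^{m\times a_k}$. Unless stated otherwise, $k$ runs over $0,\dots,K$.

**Definition 1.** The *profile* of an $s$-dimensional subspace $F\subseteq\mathbb C^m$ with respect to $U\in\mathcal U$ is $(s,r)$, where $r_k=\dim U_k^\top F$. A profile is *attainable* if a generic $U$ has a subspace with that profile.

The pairs $(U,F)$ with profile $(s,r)$ form a bundle $\widetilde{\mathcal U}_{s,r}$ over the Grassmannian. It is smooth and irreducible, of dimension $\dim\mathcal U+\lambda$, where

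$$\lambda=s(m-s)-\sum_k(a_k-r_k)(s-r_k). \tag{2}$$

By F2, there is a dense open set $\mathcal U^\circ$ above which all the projections $\widetilde{\mathcal U}_{s,r}\to\mathcal U$ are submersions. Every profile occurring above $\mathcal U^\circ$ is therefore attainable, and every attainable profile has $\lambda\ge0$.

For $\mathcal V=\prod_k\mathbb C^{n\times b_k}$, define $\widetilde{\mathcal V}_{s,t}$ and $\mathcal V^\circ$ in the same way, and put

$$\mu=s(n-s)-\sum_k(b_k-t_k)(s-t_k). \tag{3}$$

Attainability is a combinatorial condition. It says that the Schubert classes of the $(s-r_k)\times(a_k-r_k)$ rectangles have a nonzero product, which Horn's inequalities decide [9]. Our proofs do not use this description.

## III. Personalized coupled matrix decomposition

We observe

$$Y_k=P_kCQ_k^\top+D_k\in\mathbb F^{p_k\times q_k},\qquad k=1,\dots,K, \tag{4}$$

where $C\in\mathbb F^{m\times n}$, $\operatorname{rank}C\le R$ and $\operatorname{rank}D_k\le L_k$. The rank constraint on $C$ can be treated as one more dataset, by setting

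$$P_0=I_m,\quad Q_0=I_n,\quad D_0=-C,\quad Y_0=0,\quad L_0=R.$$

We assume $1\le L_k\le\min(p_k,q_k)$, and define the *residual dimensions*

$$a_k=p_k-L_k,\qquad b_k=q_k-L_k .$$

A matrix $E$ is an *ambiguity* if

$$\operatorname{rank}(D_k-P_kEQ_k^\top)\le L_k\quad\text{for all }k. \tag{5}$$

The decompositions of the data are exactly those with common part $C+E$, where $E$ is an ambiguity. The decomposition is *unique* if the only ambiguity is zero.

The parameters of an instance are the operators with $k\ge1$ and the two factor matrices, with $L_k$ columns each, of every $D_k$. When the factors have full rank, complete them to invertible matrices $S_k,T_k$, so that $D_k=S_k\operatorname{diag}(I_{L_k},0)T_k^\top$. Write

$$S_k^{-1}P_k=[A_k,\ U_k]^\top,\qquad T_k^{-1}Q_k=[B_k,\ V_k]^\top,$$

where $A_k,B_k$ have $L_k$ columns. Then $U\in\mathcal U$, $V\in\mathcal V$, and (5) becomes

$$\operatorname{rank}\begin{bmatrix}I-A_k^\top EB_k&-A_k^\top EV_k\\-U_k^\top EB_k&-U_k^\top EV_k\end{bmatrix}\le L_k. \tag{6}$$

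Every tuple $\xi=(A,B,U,V)$ with $[A_0,U_0]$ and $[B_0,V_0]$ invertible arises in this way. Forgetting the completions is a coordinate projection. Hence generic properties of the ambiguities transfer between $\xi$ and the original parameters, and a nonempty Euclidean open set of tuples $\xi$ gives a nonempty open set of parameters.

**Remark 1.** The problem is invariant under $P_k\mapsto g_kP_kg$ with $g_k,g$ invertible, and likewise for $Q_k$. Thus, in the generic results below, every operator of full column rank may be deterministic. So may one further full-rank operator on each side.

## IV. Uniqueness of the decomposition

### A. A deterministic recoverability condition

**Theorem 1.** *Let the operators be arbitrary, and let $\operatorname{rank}D_k=L_k$ for all $k$. The decomposition is unique if the following condition holds.*

**A1:** *For all subspaces $F\subseteq\mathbb F^m$ and $G\subseteq\mathbb F^n$ of equal dimension $s\ge1$, some $k$ satisfies $\dim U_k^\top F+\dim V_k^\top G>s$.*

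*Proof.* Let $E=FG^\top$ be a rank factorization of an ambiguity of rank $s\ge1$, and consider

$$\begin{bmatrix}I_{L_k}&0&A_k^\top F\\0&0&U_k^\top F\\G^\top B_k&G^\top V_k&I_s\end{bmatrix}.$$

Eliminating $I_s$ and using (6) bounds its rank above by $s+L_k$. Eliminating $I_{L_k}$ bounds it below by $L_k+\operatorname{rank}U_k^\top F+\operatorname{rank}V_k^\top G$. This holds for every $k$, contradicting A1. ∎

### B. The exact generic condition

Subspaces violating A1 are only candidates for the column and row spaces of an ambiguity. The next definition counts their degrees of freedom.

**Definition 2.** A *type* is an integer tuple $\gamma=(s,r,t)$ with

$$1\le s\le\min(m,n),\quad 0\le r_k\le a_k,\quad 0\le t_k\le b_k,\quad r_k+t_k\le s.$$

It is *admissible* if $(s,r)$ is attainable in $\mathcal U$ and $(s,t)$ is attainable in $\mathcal V$. Set

$$\varphi(\gamma)=\lambda+\mu+s^2-\sum_kr_kt_k,\qquad \Phi=\max_{\gamma\text{ admissible}}\varphi(\gamma), \tag{7}$$

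with $\Phi=-\infty$ if no type is admissible.

Let $J(U,V)$ be the matrix, with $mn$ columns, of the linear map $E\mapsto(U_k^\top EV_k)_k$. This map is the linearization of (6) at $E=0$.

**Theorem 2.** *Let the parameters of (4) have a joint absolutely continuous distribution.*

1. *If $\Phi<0$, the decomposition is unique with probability one.*
2. *If $\Phi=0$, there are finitely many decompositions with probability one. Over $\mathbb C$, there are at least two with probability one. Over $\mathbb R$, there are at least two on a nonempty open set of parameters.*
3. *If $\Phi>0$, then with probability one the decompositions near the true one form a manifold of dimension $\Phi$.*

*Moreover, $\Phi<0$ if and only if both of the following hold.*

**A2:** *$J(U,V)$ generically has full column rank.*

**A3:** *The greatest common divisor $g(U,V)$ of its $mn\times mn$ minors has the form $g_1(U)g_2(V)$.*

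The proof uses three lemmas. Put $N_k=B_kA_k^\top$, and call $E$ *regular* if every $I-N_kE$ is invertible.

**Lemma 1.** *A regular $E$ is an ambiguity if and only if*

$$U_k^\top E\,(I-N_kE)^{-1}V_k=0\quad\text{for all }k. \tag{8}$$

*If a generic complex instance is not unique, then a generic $\xi$ has a nonzero regular ambiguity.*

*Proof.* The leading block of (6) has determinant $\det(I-N_kE)$. Since

$$(I-N_kE)^{-1}=I+B_k(I-A_k^\top EB_k)^{-1}A_k^\top E,$$

its Schur complement is the negative of the left side of (8). This proves the first claim.

For the second, apply F1 to the map $\pi:(P,Q,C,D)\mapsto(P,Q,Y)$, whose source is irreducible. If a generic fiber has a second point, it has one at which every $D_k'=D_k-P_kEQ_k^\top$ has rank exactly $L_k$.

The leading block of $S_k^{-1}D_k'T_k^{-\top}$ is invertible whenever the added columns of $S_k$ and $T_k$ span complements of the column and row spaces of $D'_k$. A generic completion has this property. The constructible set of tuples $\xi$ with a nonzero regular ambiguity is therefore dense. ∎

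For a type $\gamma$, let $\mathcal H_\gamma$ consist of the triples $(U,V,E)$ such that

$$U_k^\top EV_k=0,\quad \operatorname{rank}E=s,\quad \operatorname{rank}U_k^\top E=r_k,\quad \operatorname{rank}EV_k=t_k .$$

By Sylvester's inequality, every triple with $0\ne E\in\ker J(U,V)$ lies in some $\mathcal H_\gamma$.

**Lemma 2.** *The variety $\mathcal H_\gamma$ is irreducible, has dense real points, and has dimension $\dim\mathcal U+\dim\mathcal V+\varphi(\gamma)$. Taking the column or row space of $E$ maps it onto $\widetilde{\mathcal U}_{s,r}$ or $\widetilde{\mathcal V}_{s,t}$, respectively.*

*Proof.* The rank-$s$ matrices $E=FG^\top$ form a family of dimension $s(m+n-s)$. For fixed $E$, the matrices $F^\top U_k$ and $G^\top V_k$ vary freely. Prescribing their ranks has codimensions $(a_k-r_k)(s-r_k)$ and $(b_k-t_k)(s-t_k)$. Requiring their column spaces to annihilate each other has further codimension $r_kt_k$. This gives the dimension.

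To parametrize $\mathcal H_\gamma$, choose bases in which $E=\operatorname{diag}(I_s,0)$. For each $k$, choose dual bases of $\mathbb C^s$ in which $F^\top U_k$ is supported on the first $r_k$ rows and $G^\top V_k$ on the last $t_k$ rows. The remaining entries are free, subject to open rank conditions. Thus $\mathcal H_\gamma$ is the image of an open subset of affine space under a map defined over $\mathbb R$. Irreducibility and density of real points follow.

Finally, given $(U,F)$, take any $E$ with column space $F$. Since $\dim(F\cap\ker U_k^\top)=s-r_k\ge t_k$, we can choose $V_k$ so that $EV_k$ spans a $t_k$-dimensional subspace of this intersection. The other projection is symmetric. ∎

**Lemma 3** (Schofield [8]). *The generic nullity $h$ of $J(U,V)$ equals $\max(\Phi,0)$.*

*Proof.* If $h>0$, some $\mathcal H_\gamma$ dominates $\mathcal U\times\mathcal V$ with fibers of dimension $h$. This type is admissible, and $\varphi(\gamma)=h$.

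Conversely, let $\gamma$ be admissible. For $(U,F)\in\widetilde{\mathcal U}_{s,r}$ and $(V,G)\in\widetilde{\mathcal V}_{s,t}$, the map $J(U,V)$ restricts to

$$F\otimes\mathbb C^n+\mathbb C^m\otimes G\ \longrightarrow\ \bigoplus_k\big(U_k^\top F\otimes\mathbb C^{b_k}+\mathbb C^{a_k}\otimes V_k^\top G\big). \tag{9}$$

The dimension of its source minus that of its target is

$$\begin{aligned}\psi(\gamma)&=s(m+n-s)-\sum_k(r_kb_k+a_kt_k-r_kt_k)\\&=\varphi(\gamma)+\sum_k(s-r_k-t_k)(a_k-r_k+b_k-t_k).\end{aligned} \tag{10}$$

Admissibility lets us take $(U,V)$ generic. Hence $h\ge\psi(\gamma)\ge\varphi(\gamma)$. ∎

*Proof of Theorem 2.*

**Step 1 (local ambiguities).** The kernel of $d\pi$ is identified with $\ker J(U,V)$. Lemma 3 and the constant rank theorem prove part 3. By F1, the generic fiber is finite when $\Phi\le0$. Lemma 3 also shows that A2 is equivalent to $\Phi\le0$.

**Step 2 (a second solution forces $\Phi\ge0$).** Suppose a generic complex instance is not unique. By Lemma 1, a generic $\xi$ has a nonzero regular ambiguity $E$. Put $W_k=(I-N_kE)^{-1}V_k$. By (8), the triple $(U,W,E)$ belongs to some $\mathcal H_\gamma$.

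There are finitely many types. For one of them, the map

$$(A,B,U,W,E)\longmapsto\big(A,B,U,((I-N_kE)W_k)_k\big), \tag{11}$$

with $(U,W,E)\in\mathcal H_\gamma$ and $E$ regular, must be dominant. Comparing dimensions gives $\varphi(\gamma)\ge0$.

Since $I-EN_k$ is invertible, the matrix $EV_k=(I-EN_k)EW_k$ has rank $t_k$. The column and row spaces of $E$ therefore realize the profiles $(s,r)$ and $(s,t)$ for generic $U$ and $V$. Thus $\gamma$ is admissible and $\Phi\ge0$. This proves part 1.

**Step 3 (finding a mixed hypersurface).** Assume $\Phi\le0$. Then

$$\Sigma=\{(U,V):\ker J(U,V)\ne0\}$$

is a proper closed set. Its components of codimension one correspond to the irreducible factors of $g$. Call such a component *mixed* if its equation involves both $U$ and $V$. Condition A3 says that there is no mixed component.

We show that $\Phi=0$ produces one. Shrink $\mathcal U^\circ$ and $\mathcal V^\circ$ so that their product avoids all unmixed components of codimension one. Take an admissible $\gamma$ with $\varphi(\gamma)=0$. Since $0=h\ge\psi(\gamma)\ge\varphi(\gamma)$, the map (9) is a map between vector bundles of equal rank on $\widetilde{\mathcal U}_{s,r}\times\widetilde{\mathcal V}_{s,t}$. The locus where it is singular is locally defined by one determinant.

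By Lemma 2, the irreducible variety $\mathcal H_\gamma$ dominates each of $\mathcal U$ and $\mathcal V$. It therefore has a point $(U,V,E)$ above $\mathcal U^\circ\times\mathcal V^\circ$. If $F$ and $G$ are the column and row spaces of $E$, then $E$ lies in the kernel of (9).

So the locus where (9) is singular is nonempty above $\mathcal U^\circ\times\mathcal V^\circ$, and has codimension at most one there. The projection is a submersion there, so its image also has codimension at most one. That image lies in $\Sigma\cap(\mathcal U^\circ\times\mathcal V^\circ)$. Hence $\Sigma$ has a mixed component.

**Step 4 (a mixed hypersurface creates a second solution).** Still assume $\Phi\le0$, and let $Z=\{\delta=0\}$ be a mixed component, with $\delta$ irreducible. The set $\Sigma$ is the union of the images of the $\mathcal H_\gamma$, so $Z$ is the closure of one of them. By Lemma 2 its real points are dense, and we may take $\delta$ real.

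Choose a real point $z_0=(U,W)\in Z$ such that:

- $z_0$ lies on no other component of $\Sigma$, and the nullity of $J$ is constant on $Z$ near $z_0$;
- $W\in\mathcal V^\circ$, which is possible because $\delta$ involves $U$;
- the partial differential $d_V\delta$ is nonzero at $z_0$, which is possible because $\delta$ is irreducible and involves $V$.

Fix a real nonzero $E\in\ker J(U,W)$. We claim that, for some index $l$ and some matrix unit $N$,

$$d_V\delta\,(0,\dots,NEW_l,\dots,0)\ne0. \tag{12}$$

Let $G$ be the row space of $E$, with profile $(s,t)$ relative to $W$. The projection $\widetilde{\mathcal V}_{s,t}\to\mathcal V$ is a submersion at $(W,G)$, and $\mathrm{GL}_n$ acts transitively on the Grassmannian. Every direction in $\mathcal V$ can therefore be written as $(XW_k+H_k)_k$, where $H$ is tangent to the set on which each $\operatorname{rank}EW_k$ stays fixed. This tangency means

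$$EH_k(\ker EW_k)\subseteq\operatorname{im}EW_k\subseteq\ker U_k^\top .$$

Let $\Pi_k$ be a projector onto $\ker EW_k$. The curves $(U,e^{\tau X}W)$ and $(U,(W_k+\tau H_k\Pi_k)_k)$ remain in $\Sigma$, with kernel elements $Ee^{-\tau X}$ and $E$. Near $z_0$ they remain in $Z$, so $d_V\delta$ annihilates their velocities.

It follows that $d_V\delta$ is nonzero on some direction whose only nonzero block is $H_l(I-\Pi_l)$. That matrix vanishes on $\ker EW_l$, so it equals $NEW_l$ for some $N$. By linearity, a matrix unit $N$ satisfies (12).

Since $L_l\ge1$, we can choose real $A,B$ with $N_l=N$ and all other $N_k=0$. Extend $E$ to a nonzero analytic section $E(z)$ of $\ker J$ on $Z$ near $z_0$. Over either field, consider

$$(A,B,z,\varepsilon)\longmapsto\big(A,B,U,((I-\varepsilon N_kE(z))W_k)_k\big),\qquad z=(U,W)\in Z .$$

At $\varepsilon=0$, this is the inclusion of the hypersurface $\{\delta=0\}$. By (12), its derivative in $\varepsilon$ at the chosen point is transverse to that hypersurface. The map is therefore a local diffeomorphism.

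The points with small $\varepsilon\ne0$ fill an open set of tuples $\xi$. On this set, $\varepsilon E(z)$ is a nonzero ambiguity by (8). Over $\mathbb C$, nonuniqueness is a constructible condition, so it holds generically.

**Step 5 (conclusion).** Steps 3 and 4 prove part 2, and Step 3 shows that A3 fails when $\Phi=0$. If $\Phi<0$, part 1 and Step 4 exclude a mixed component, so A3 holds. ∎

**Remark 2.** The integer $\Phi$ depends on a dataset only through $p_k-L_k$ and $q_k-L_k$. Thus one more distinct component has exactly the same effect on generic uniqueness as losing one row and one column.

**Remark 3.** The assumption $L_k\ge1$ is used only in Step 4, and is needed there. Four generic scalar measurements of an unconstrained $2\times2$ matrix, with no distinct terms, determine it although $\Phi=0$.

## V. Explicit recoverability conditions

### A. Matrix datasets

**Example 1** (Spectral image fusion). Let $Y_1=PC+D_1$ be $p\times n$ and $Y_2=CQ^\top+D_2$ be $m\times q$, where $P,Q$ have full row rank and $p\ge R+L_1+L_2$. The decomposition is generically unique if and only if

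$$n\ge R+L_1\qquad\text{and}\qquad q\ge L_2+\max(R,L_1).$$

These inequalities say that $b_k+b_l\ge n$ for all $k\ne l$. They give $t_k+t_l\ge s$ for every profile. The three spaces $\ker U_k^\top$ are independent, so $\sum_kr_k\ge2s$. Hence $\sum_k(r_k+t_k)>3s$, and A1 holds.

If instead $b_k+b_l<n$, take a line $G$ annihilated by $V_k^\top$ and $V_l^\top$, and a line $F\subseteq\ker U_j^\top$ for the third index $j$. Their type is admissible and has $\varphi=\lambda+\mu+1>0$.

The next two results are proved in the appendices.

**Corollary 1** (Square matrices). *Let $m=n$ and $p_k=q_k$, and put $c_k=p_k-L_k$, so that $c_0=n-R$. Sort these numbers as $c_{(1)}\ge c_{(2)}\ge\cdots$, padding with zeros. Define*

$$x_*=\min\Big\{\frac n2,\ n-c_{(1)},\ 2n-c_{(1)}-c_{(2)}-c_{(3)}\Big\},$$

$$f(x)=4x(n-x)-\sum_{k}\big[c_k^2-(c_k-x)_+^2\big].$$

*The decomposition is generically unique if and only if $x_*\le0$ or $f(x_*)<0$. Otherwise $\Phi=f(x_*)$.*

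**Corollary 2** (Small measurements). *Suppose $2R\le\min(m,n)$ and $a_k,b_k\le R$ for all $k\ge1$. Then*

$$\Phi=R(m+n-R)-\sum_{k=1}^K(p_k-L_k)(q_k-L_k).$$

*Thus generic uniqueness holds exactly when the measurements outnumber the degrees of freedom.*

In Corollary 2, every $Y_k$ taken alone is a generic matrix of full rank.

**Example 2** (Overdetermined, locally unique and ambiguous). Measure a rank-one $5\times5$ matrix $C=xy^\top$ through three $3\times3$ datasets with $L_k=1$. There are 27 measurements and $9+15=24$ unknowns. Here $c=(4,2,2,2)$, $x_*=1$ and $f(1)=0$, so $\Phi=0$.

The number of solutions is exactly two. Each $Y_k$ has rank two, and $P_kx$ must lie in its column space. This confines $x$ to a plane, and likewise $y$. The remaining conditions are the three affine equations $(Q_ky)^\top Y_k^\dagger P_kx=1$ on a $2\times2$ matrix of determinant zero. A finite solution set therefore has at most two points. For real data one solution is real, so both are.

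**Example 3.** Let $C$ be $100\times100$ of rank 10, and let the datasets be $30\times30$ with $L_k=5$. Four datasets provide 600 more measurements than unknowns, yet leave a family of solutions of dimension $f(10)=300$. Five give uniqueness. With $L_k=25$ instead, 76 datasets give finitely many solutions, and exactly 77 are needed for uniqueness.

### B. Tensor datasets

**Corollary 3.** *Consider (1) with $\mathcal C$ of size $M_1\times M_2\times M_3$ and generic CP factors. Assume the rank bounds of Section III hold for the matrix sizes specified below.*

*(a) Let $P_{k,1},P_{k,2}$ be generic with $p_k,q_k$ rows, and let each $P_{k,3}$ have full column rank. If $\Phi<0$ for $m=M_1$ and $n=M_2$, then $\mathcal C$ and the $\mathcal D_k$ are recoverable.*

*(b) Let $P_{k,1}$ be generic with $p_k$ rows, and let $P_{k,2},P_{k,3}$ be invertible. Suppose $R$ and all $L_k$ exceed $(M_2-1)(M_3-1)$. Over $\mathbb C$, the components are recoverable if and only if $\Phi<0$ for $m=M_1$ and $n=q_k=M_2M_3$. This condition is also sufficient over $\mathbb R$.*

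*Proof.* (a) Apply a left inverse of $P_{k,3}$ to each dataset. Every frontal slice is then a generic instance of (4). Hence each slice of $\mathcal C$ is determined, and so are the $\mathcal D_k$.

(b) Unfolding along the first mode gives (4) with invertible $Q_k$. The rank-one $M_2\times M_3$ matrices form an irreducible spanning cone of codimension $(M_2-1)(M_3-1)$. A generic linear subspace of larger dimension is spanned by its intersection with this cone [14, Prop. 18.10]. Thus a generic unfolding of rank $L_k$ has CP rank $L_k$, as is well known for unbalanced formats [15].

The CP model therefore contains a dense open subset of the matrix model. By F1, their generic fibers are single points in the same cases. Now apply Theorem 2. ∎

Part (a) allows every dataset to be compressed in two modes, which the conditions of [1] exclude. In part (b), if $M_2,M_3\ge2$, then $R+L_k\ge M_2M_3$, so each $\mathcal Y_k$ alone is a generic tensor of its format. For example, take complex $20\times2\times10$ tensors, invertible operators and $R=L_k=10$. By Corollary 1, recovery holds exactly when $K\ge4$.

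## VI. Deciding uniqueness

Conditions A2 and A3 can be checked without enumerating types. The idea is to restrict $J$ to a line in $\mathcal V$ and ask whether the points where it loses rank depend on $U$.

**Algorithm 1: Test for generic uniqueness**

*Inputs:* $m$, $n$ and the residual dimensions $a_k,b_k$.

1. Draw $U,U'\in\mathcal U$, $V,V'\in\mathcal V$, and two matrices $\Lambda,\Lambda'$ of size $mn\times\sum_ka_kb_k$, with random integer entries.
2. If $\det\Lambda J(U,V)=0$, return "$\Phi>0$".
3. For $X\in\{U,U'\}$, compute the monic greatest common divisor $g_X(\tau)$ of $\det\Lambda J(X,V+\tau V')$ and $\det\Lambda'J(X,V+\tau V')$.
4. Return "$\Phi<0$" if $g_U=g_{U'}$, and "$\Phi=0$" otherwise.

**Theorem 3.** *Algorithm 1 is correct outside the zero set of a nonzero polynomial of degree $O(m^2n^2)$ in the drawn entries. Consequently, generic global uniqueness of (4) is decidable with bounded error in time polynomial in $mn$ and the number of measured entries.*

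*Proof.* If A2 fails, the determinant in line 2 vanishes identically. Otherwise it is a nonzero polynomial, and we exclude its zeros for both $U$ and $U'$.

By the Cauchy–Binet formula, $\det\Lambda J=g\,d_\Lambda$. Here $d_\Lambda$ is a linear combination of the maximal minors of $J$ divided by $g$, with the maximal minors of $\Lambda$ as coefficients. The common zero set of these quotients has codimension at least two, so a generic line $\{U\}\times(V+\mathbb CV')$ misses it.

On this line, $d_\Lambda$ has finitely many roots, and a generic $d_{\Lambda'}$ vanishes at none of them. Their resultant in $\tau$ is therefore a nonzero polynomial, of degree $O(m^2n^2)$. Off its zeros for $U$ and $U'$, each $g_X(\tau)$ is proportional to $g(X,V+\tau V')$.

If A3 holds, this gives $g_U=g_{U'}$. If A3 fails, then

$$g(U,V+V')\,g(U',V)-g(U,V)\,g(U',V+V')$$

is a nonzero polynomial, and $g_U\ne g_{U'}$ off its zeros.

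By the Schwartz–Zippel lemma [16], sampling from $O(m^2n^2)$ integers gives bounded error. The univariate determinants and greatest common divisors can be computed exactly in polynomial time. ∎

## VII. Conclusions and perspectives

Common and distinct components can be identified even when no dataset has a unique factor. For matrix datasets under generic separable measurements, we determined exactly when this happens. Beyond local uniqueness, the only obstruction is a common factor of the Jacobian minors that involves both $U$ and $V$.

The exact criterion concerns noiseless data and generic operators, apart from the fixed operators allowed by Remark 1. Algorithm 1 decides uniqueness but does not compute the decomposition. An exact criterion for arbitrary fixed operators, and efficient recovery throughout the region $\Phi<0$, are not settled here.

## Appendix A. Proof of Corollary 1

**Upper bound.** If $c_{(1)}\ge n$, no type is admissible and $x_*\le0$. Otherwise, let $\gamma$ be admissible and put $x=s/2$. Since $r_k,t_k\ge s-(n-c_k)$ and $r_k+t_k\le s$, we have $x\le\min\{n/2,\,n-c_{(1)}\}$.

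In (7), dataset $k$ subtracts

$$(c_k-r_k)(s-r_k)+(c_k-t_k)(s-t_k)+r_kt_k$$

from $s(2n-s)$. This expression is convex and symmetric in $(r_k,t_k)$. Along the diagonal it decreases up to $r_k=t_k=\min(c_k,x)$, where it equals $c_k^2-(c_k-x)_+^2$. Hence $\varphi(\gamma)\le f(x)$.

**Shape of $f$.** We have $f(0)=0$ and

$$\tfrac12f'(x)=2n-4x-\sum_k(c_k-x)_+\le x_3-x,\qquad x_3=2n-c_{(1)}-c_{(2)}-c_{(3)}.$$

So $f$ decreases strictly beyond $\max(x_3,0)$. This settles the case $x_*\le0$. Otherwise, it suffices to bound $f$ on $(0,x_*]$.

On $[0,c_{(4)}]$, the function $f$ is convex. For $c_{(4)}\le x\le x_*$,

$$\tfrac12f'(x)=\min_{0\le j\le3}\Big(2n-4x-\sum_{i\le j}(c_{(i)}-x)\Big)\ge0$$

by the definition of $x_*$. Therefore $f(x_*)<0$ implies $f<0$ on $(0,x_*]$, and so $\Phi<0$. If $f(x_*)\ge0$, the same two properties give $\Phi\le f(x_*)$ and $f'(x_*)\ge0$.

**Attainment.** In the last case, take $s=2x_*$ and $r_k=t_k=\min(c_k,x_*)$, for which $\varphi=f(x_*)$. If $x_*=n/2$, all $c_k\le x_*$, and the whole space has this profile.

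Otherwise $x_*$ is an integer. Put $w=n-s$ and $e_k=(c_k-x_*)_+$. Then $e_k\le w$, and $f'(x_*)\ge0$ gives $\sum_ke_k\le2w$. Form matrices $X_k$ from $e_k$ distinct coordinate vectors of $\mathbb C^w$, assigned cyclically so that each vector is used at most twice.

When $e_k>0$, put $\Gamma_k=[I_{x_*},\ kI_{x_*}]^\top$ and $U_k=\operatorname{diag}(\Gamma_k^\perp,X_k)$, where the columns of $\Gamma_k^\perp$ form a basis of $\ker\Gamma_k^\top$. Choose the other $U_k$ generically.

The column space of $\left[\begin{smallmatrix}I_s\\H\end{smallmatrix}\right]$ has the required profile at $H=0$. The linearized rank conditions there are $X_k^\top H\Gamma_k=0$. They are independent, since each row $(h_1,h_2)$ of $H$ enters through $h_1+kh_2$ for at most two values of $k$. By the implicit function theorem, the profile persists for all nearby $U$. It is therefore attainable, and $\Phi=f(x_*)$. ∎

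## Appendix B. Proof of Corollary 2

Let $\Delta$ be the claimed value. Take $s=2R$, $r_0=t_0=R$, and $(r_k,t_k)=(a_k,b_k)$ for $k\ge1$. Generic subspaces containing $\ker U_0^\top$ and $\ker V_0^\top$ realize this type, and it has $\varphi=\Delta$.

Now take any admissible type. It satisfies $\lambda,\mu\ge0$ and $r_0,t_0\ge s-R$, so $s\le2R$. Increasing an $r_k$ or $t_k$ by one, within the bounds defining a type, does not decrease $\lambda$, $\mu$ or $\varphi$. We use only the inequalities just listed, so we may assume that each $k$ has $r_k+t_k=s$ or $(r_k,t_k)=(a_k,b_k)$. Since $a_0+b_0\ge2R$, we have $r_0+t_0=s$.

Put $u_k=a_k-r_k$ and $v_k=b_k-t_k$. Also put $\alpha=R-r_0\ge0$, $\beta=R-t_0\ge0$, $m'=m-s$ and $n'=n-s$. By (10),

$$\varphi=\psi=\Delta+\sigma-\omega,\qquad \sigma=\sum_{k\ge1}u_kv_k,\quad \omega=m'\alpha+n'\beta-\alpha\beta\ge0 .$$

It remains to show $\sigma\le\omega$. The inequalities $\lambda,\mu\ge0$ read

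$$\sum_{k\ge1}u_kt_k\le r_0m'+\beta t_0,\qquad \sum_{k\ge1}v_kr_k\le t_0n'+\alpha r_0. \tag{13}$$

Let $w=\alpha r_0+\beta t_0$. If $k\ge1$ and $u_kv_k>0$, then $u_k\le R-r_k$, $v_k\le R-t_k$ and $(R-r_k)+(R-t_k)=\alpha+\beta$. The Cauchy–Schwarz inequality gives

$$\frac{\alpha^2t_k}{v_k}+\frac{\beta^2r_k}{u_k}\ge R\Big(\frac{\alpha^2}{R-t_k}+\frac{\beta^2}{R-r_k}\Big)-\alpha^2-\beta^2\ge w .$$

Multiplying by $u_kv_k$, summing and using (13), we obtain

$$\begin{aligned}w\sigma&\le\alpha^2(r_0m'+\beta t_0)+\beta^2(t_0n'+\alpha r_0)\\&=w\omega-\alpha\beta\big[t_0(m-2R)+r_0(n-2R)\big]\le w\omega .\end{aligned}$$

This proves the claim when $w>0$.

If $w=0$, then $(r_0,t_0)$ is $(R,R)$, $(0,R)$ or $(R,0)$. In the first case $\alpha+\beta=0$, which forces $\sigma=0$. In the second, $s=R$ and (13) gives $u_kt_k=0$ for all $k\ge1$. But $u_k>0$ would imply $t_k=R-r_k>0$, so again $\sigma=0$. The third case is symmetric. ∎
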